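\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\blacksquare$\medskip}
\newcommand{\tL}{\mathsf L}
\newcommand{\tE}{\mathsf E}
\newcommand{\tS}{\mathsf S}
\newcommand{\tB}{\mathsf B}
\newcommand{\tC}{\mathsf C}

\begin{document}
\title{Exact Nash equilibrium in a finite two-player stopping game is PPAD-complete with a three-valued private signal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider finite-horizon two-player nonzero-sum stopping games on a finite probability space. The players share a public filtration, and Player 1 also observes one private signal at time zero. Without this signal, backward induction gives a Nash equilibrium. We prove that when the signal takes just three values, computing an exact Nash equilibrium in randomized stopping times is PPAD-complete. The game is given explicitly, with rational data written in binary. Hence no recursive construction solves all such games in polynomial time, unless every problem in PPAD can be solved in polynomial time. The number three is optimal: for a two-valued signal there is a polynomial-time algorithm.
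\end{abstract}

\section{Introduction}
\subsection{Stopping games}
In the game introduced by Dynkin \cite{Dynkin}, each of two players chooses a stopping time, and the payoffs depend on who stops first and when. Shmaya and Solan \cite{SS} proved that two-player nonzero-sum games of this kind, in discrete time, have approximate equilibria in randomized stopping times. Hamad\`ene and Zhang \cite{HZ} worked in continuous time. Under order conditions on the payoffs, they obtained an equilibrium as a limit of solutions of optimal stopping problems. In all these works the players have the same information. When, in addition, there are finitely many dates and ties are settled by priority, one pass of backward induction solves the game.

\subsection{Asymmetric information}
Zero-sum stopping games with asymmetric information were studied, among others, by Gensbittel and Gr\"un \cite{GG} and by De Angelis \textit{et al.} \cite{DMP}. On a finite space with a finite horizon they reduce to linear programs (von Stengel \cite{vS}). For nonzero-sum games, equilibria have been constructed in structured models such as the exit games of Kwon and Palczewski \cite{KP} and Cao and Palczewski \cite{CP}.

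Jacobovic \cite{J} considered general payoff processes and two nested filtrations. He pointed out that backward induction breaks down, because the informed player reveals information by continuing. As a substitute he proposed a recursion of optimal stopping problems, under the assumption that at every date the informed player weakly prefers stopping to being stopped. This raises two questions. Can some efficient construction work without the assumption? If not, how much private information is needed to defeat all of them?

The natural measure of difficulty is the class PPAD of Papadimitriou \cite{Pap}. Its complete problems include finding equilibria of finite games (Daskalakis \textit{et al.} \cite{DGP}, Chen \textit{et al.} \cite{CDT}) and finding fixed points in the plane (Chen and Deng \cite{CD}, Mehta \cite{Mehta}). The closest published result that we know is due to Deligkas \textit{et al.} \cite{DFS}. They proved PPAD-hardness for polymatrix games on trees with twenty actions per player. Their reduction stores the registers of a circuit in the mixed actions of many players. We know of no published PPAD-hardness result for finite-horizon stopping games with a bounded private signal.

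\subsection{The current work}
We use the model of \cite{J}, with Player 1's additional information reduced to one random variable, called his type. Theorem \ref{thm:main} states that on finite spaces three types make the exact equilibrium problem PPAD-complete. Proposition \ref{prop:two} complements it by showing that two types do not, unless PPAD is tractable.

With three types, a belief of Player 2 is a point in a plane, and a planar fixed point problem consists of two equations. The difficulty is that the game has no spare coordinate in which to compute. Our computing steps make one type randomize, and this erases both his previous probability and his continuation payoff. We therefore impose the two equations in different ways.

The first equation is the indifference of Player 2 at a single node. Her continuation payoff there is a sum of three functions of one variable, namely of the three ratios between the probabilities of the types. The zero set of such a sum can follow an arbitrary interface on an exponentially fine grid, at the price of many small spurious loops. For the second equation, the belief is copied into the continuation payoffs of two types. These payoffs are processed backwards in time, and the result is fed back into the belief. This equation is designed to have no solution on the spurious loops.

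Several ingredients are borrowed. Randomization which holds the opponent's belief at a threshold is the mechanism of Kreps and Wilson \cite{KW}. Averaging over shifted samples comes from \cite{DGP,Mehta}, and \cite{DFS} packs the wires of a circuit into a real number. Planar maps acting on two stacks of digits are due to Moore \cite{Moore}, and undoing a computation is due to Bennett \cite{Bennett}. Our use of tent maps resembles that of Yarotsky \cite{Yar}. Separating grid cells by one real function is an idea from Kolmogorov's superposition theorem \cite{Kol}. The algorithm for two types is in the spirit of Elkind \textit{et al.} \cite{EGG}.

Section \ref{sec:main} describes the game, states the results, and derives Theorem \ref{thm:main} from five lemmata. Section \ref{sec:proofs} proves the lemmata and Proposition \ref{prop:two}.

\section{Game description and the main results}\label{sec:main}
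Let $\Omega$ be a finite set with a probability $P$ of full support, and let $\mathbb G=(\mathcal G_t)_{t=0}^T$ be a filtration. The \emph{type} of Player 1 is a random variable $\theta:\Omega\to\{1,\dots,K\}$, and his filtration $\mathbb F$ is given by
\[
\mathcal F_t\equiv\mathcal G_t\vee\sigma(\theta).
\]
The processes $X^1,Y^1$ are $\mathbb F$-adapted and $X^2,Y^2$ are $\mathbb G$-adapted. If Player 1 stops at $\tau\le T$ and Player 2 stops at $\nu\le T$, their expected utilities are
\[
J_1\equiv E\big[X^1_\tau\mathbf 1_{\{\tau\le\nu\}}+Y^1_\nu\mathbf 1_{\{\tau>\nu\}}\big],\qquad
J_2\equiv E\big[X^2_\nu\mathbf 1_{\{\nu<\tau\}}+Y^2_\tau\mathbf 1_{\{\tau\le\nu\}}\big].
\]
Denote this game by $\Gamma$. A strategy of Player 1 (resp.\ 2) assigns a conditional probability of stopping to every atom of $\mathcal F_t$ (resp.\ $\mathcal G_t$), $t<T$. The players randomize independently. A Nash equilibrium is a pair of strategies which are best responses to each other.

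\begin{definition}
In the problem $\mathrm{STOP}(K)$, the input lists $\Omega$, $P$, $\theta$, the atoms of every $\mathcal G_t$, and all values of the payoff processes. All numbers are rational and written in binary. The output is an exact Nash equilibrium of $\Gamma$ with rational stopping probabilities.
\end{definition}

\begin{theorem}\label{thm:main}
$\mathrm{STOP}(K)$ is PPAD-complete for every $K\ge3$. Hardness holds even if $\theta$ is uniform on $\{1,2,3\}$ and the public information consists of fair coin tosses, independent of $\theta$, until a date at which $\theta$ is disclosed and all payoffs become fixed.
\end{theorem}

\begin{proposition}\label{prop:two}
$\mathrm{STOP}(2)$ can be solved in polynomial time.
\end{proposition}

\begin{remark}\normalfont
The reduction decodes every Nash equilibrium, including those supported by non-credible threats. Hence it applies to refinements of Nash equilibrium as well. The horizon is part of the input and the payoffs have exponentially large range. We make no claim about approximate equilibria of fixed accuracy.
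\end{remark}

\begin{remark}\normalfont
The assumption in \cite{J} is $X^1\ge Y^1$. Under it, $\tau=\nu=0$ is an equilibrium, so the hard instances must violate it. We do not use the convergence theorem of \cite{J}, whose treatment of ties needs a correction. Indeed, take $T=2$ and the deterministic payoffs $X^1=(2,3,0)$, $Y^1=0$, $X^2=(0,2,0)$, $Y^2=1$. The recursion there returns the pair $(0,1)$, and Player 1 gains by stopping at time $1$.
\end{remark}

\subsection{Games built from trees}
From now until Subsection \ref{sub:two} there are three types. A \emph{tree} is a game obtained by the following four rules, with rational parameters. We write $\|M\|$ for the least positive integer which bounds the absolute values of all payoffs in the tree $M$.
\begin{itemize}
\item $\tL(d,\ell)$ is a leaf. Here $d\in\mathbb Q^3$ and $\ell(p)=\sum_kc_kp_k$ is a linear form. If the type is $k$, Player 1 receives $d_k$ and Player 2 receives $c_k$.
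\item In $M+N$, a fair public coin selects $M$ or $N$, and all payoffs are doubled. Thus expected payoffs add.
\item In $\tE_k(M)$, Player 1 may stop. Then Player 2 receives $0$, type $k$ receives $0$, and the other types receive $-\|M\|-1$. Otherwise $M$ is played, with Player 2's payoffs against type $k$ multiplied by $8$.
\item In $\tS(M)$, Player 2 may stop, and then both players receive $0$. Otherwise $M$ is played.
\end{itemize}
We shall also permute the names of the types in a tree.

Given \emph{masses} $p\in[0,\infty)^3$, Player 2 evaluates a pair of strategies by summing, over $k$, $p_k$ times her expected payoff against type $k$. The \emph{value} of the pair is $(u,w)\in\mathbb R^3\times\mathbb R$. Here $u_k$ is the best-response payoff of type $k$, and $w$ is the best-response payoff of Player 2. The pair is a \emph{$p$-equilibrium} if Player 2 and all types with $p_k>0$ play best responses.

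\begin{lemma}\label{lem:game}
From a tree $M$ one can construct in polynomial time a game $\Gamma$ of the special form in Theorem \ref{thm:main}. Every Nash equilibrium of $\Gamma$ yields, in polynomial time, a $(1,1,1)$-equilibrium of $M$.
\end{lemma}

Let $H(x)$ be $\{0\}$, $[0,1]$ or $\{1\}$ according as $x<0$, $x=0$ or $x>0$.

\begin{lemma}\label{lem:rules}
The value of $\tL(d,\ell)$ is $(d,\ell(p))$. For every pair of strategies, the value in $M+N$ is the sum of the values in $M$ and in $N$. Moreover:
\begin{enumerate}
\item A $p$-equilibrium of $M+N$ induces $p$-equilibria of $M$ and $N$.
\item Consider a $p$-equilibrium of $\tE_k(M)$ with $p_k>0$, in which type $k$ continues with probability $\lambda$. Let $p'$ be $p$ with $p_k$ replaced by $8\lambda p_k$. The induced pair is a $p'$-equilibrium of $M$, and its value $(u,w)$ satisfies
\[
u_k>0\Rightarrow p'_k=8p_k,\qquad u_k<0\Rightarrow p'_k=0.
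\]
The value in $\tE_k(M)$ is $(u,w)$ with $u_k$ replaced by $u_k^+$.
\item Consider a $p$-equilibrium of $\tS(M)$ in which Player 2 continues with probability $\lambda$. Let $(u,w)$ be the value of the induced pair in $M$. Then $\lambda\in H(w)$, and the value in $\tS(M)$ is $(\lambda u,w^+)$. If $\lambda>0$, the induced pair is a $p$-equilibrium of $M$.
\end{enumerate}
\end{lemma}

In particular, the \emph{bet} $\tB(d,\ell)\equiv\tS(\tL(d,\ell))$ has equilibrium value $(\sigma d,\ell(p)^+)$ for some $\sigma\in H(\ell(p))$.

\subsection{Computing with beliefs and continuation payoffs}
Put $D\equiv[\frac13,2]^3$ and $\delta\equiv\frac1{100}$. For $z\in\mathbb R^2$, let $U_\rho(z)$ be the set of integer points within distance $\rho$ of $z$. Distances are taken in the maximum norm.

The first device copies a ratio of masses into the payoffs of Player 1. Since $\epsilon$ is written in binary, it may be exponentially small.

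\begin{lemma}\label{lem:read}
Given $d,d'\in\mathbb Q^2$ and a rational $\epsilon>0$, one can construct in polynomial time a tree with the following property. If $p\in D$, $p_2\in[0.9,1.1]$ and $p_1/p_2\in[\frac12,\frac32]$, then the value of every $p$-equilibrium satisfies $|w|\le\delta$ and
\[
u=(d+vd',\,0)\quad\text{for some $v$ with }|v-p_1/p_2|\le\epsilon .
\]
\end{lemma}

The second device works in the opposite direction. It evaluates a circuit on the payoffs which come out of a tree, and it adjusts the masses which go in.

\begin{lemma}\label{lem:feed}
Let $M$ be a tree and let $\kappa\in(0,\delta/4]$ be rational. Let $\chi:\{-R_0,\dots,R_0\}^2\to\{-1,0,1\}$ be given by a Boolean circuit. One can construct in polynomial time a tree $\tC(M,\chi,\kappa)$, containing a copy of $M$ with renamed types, which has the following property.

Let $p\in D$ with $p_1,p_2\in[0.99,1.01]$. Every $p$-equilibrium, with value $(u,w)$, induces a $p'$-equilibrium of $M$, with value $(u',w')$, such that $p'\in D$, $|w-w'|\le\delta$ and
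\[
p'_1=p_1(1+\kappa g),\qquad p'_2=p_2(1+\kappa g'),\qquad |g|\le1+\delta,\qquad|g'|\le\delta .
\]
If $u'=(a,b,0)$ with $|a|,|b|\le R_0-1$, then $u=0$. If, in addition, $\chi$ has a constant value $s$ on $U_1(a,b)$, then $|g-s|\le\delta$.
\end{lemma}

Together, the two devices put a function of one ratio into the payoff of Player 2.

\begin{lemma}\label{lem:ridge}
Let $1/\omega\ge100$ be an integer, and let $f:\{-1/\omega,\dots,1/\omega\}\to\{-1,0,1\}$ be given by a Boolean circuit. One can construct in polynomial time a tree with the following property. For $p\in[0.99,1.01]^3$, the value of every $p$-equilibrium satisfies $u=0$ and $|w|\le1.05$. If $f$ has a constant value $s$ on the integers within distance $2$ of $(p_1/p_2-1)/\omega$, then $|w-s|\le0.05$.
\end{lemma}

\subsection{Hardness result}
We use two known results. First, an exact equilibrium of a two-player extensive-form game with perfect recall can be computed in PPAD. This holds even for quasi-proper equilibria \cite[Theorem 1]{HL}.

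Second, let $F:[0,1]^2\to[0,1]^2$ be given by a circuit whose gates are rational constants, addition, subtraction and multiplication by a rational constant, all truncated to $[0,1]$. Then it is PPAD-hard to find $z$ with $\|F(z)-z\|_\infty\le\frac1{10}$ \cite[Theorem 3.6 of the full version]{DFS}.

\subsubsection*{Proof of Theorem \ref{thm:main}}
The game $\Gamma$ is an extensive-form game with perfect recall and of polynomial size. Hence $\mathrm{STOP}(K)$ belongs to PPAD. For hardness it suffices to treat $K=3$. Let $F$ be as above.

\medskip\noindent\textbf{Step 1: Two sign patterns.}
Let $\Pi$ be the projection of $\mathbb R^2$ onto $[0,1]^2$, and put $\Delta(z)\equiv F(\Pi z)-z$. Multiplying bounds over the gates gives a Lipschitz constant $L\ge1$ for $\Delta$ with polynomially many digits. Let $n$ be the least even integer with $n\ge20L$. For $(i,j)\in\mathbb Z^2$ define
\[
\psi(i,j)\equiv\operatorname{sgn}\Delta_1(i/n,j/n),\qquad\varphi(i,j)\equiv\operatorname{sgn}\Delta_2(i/n,j/n),
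\]
with $\operatorname{sgn}0\equiv1$. Both functions are computable in polynomial time, and
\begin{equation}\label{eq:bdry}
\psi=1\text{ if }i\le0,\quad\psi=-1\text{ if }i>n,\qquad\varphi=1\text{ if }j\le0,\quad\varphi=-1\text{ if }j>n .
\end{equation}
It is enough to find $Z\in\mathbb Q^2$ such that neither $\psi$ nor $\varphi$ is constant on $U_2(Z)$. Indeed, then $\|\Delta(Z/n)\|_\infty\le2L/n\le\frac1{10}$. Since $\Pi$ is nonexpansive, $z=\Pi(Z/n)$ satisfies $\|F(z)-z\|_\infty\le\frac1{10}$.

\medskip\noindent\textbf{Step 2: A sum of three functions of one variable.}
Set
\[
A\equiv40,\qquad B\equiv9nA,\qquad R\equiv(n+1)B,\qquad\omega\equiv\frac1{1000R^2}.
\]
With masses $p$ associate the coordinates
\[
\xi\equiv\frac{p_1/p_2-1}\omega,\qquad\eta\equiv\frac{p_3/p_2-1}\omega,\qquad\zeta\equiv\frac{p_3/p_1-1}\omega=\frac{\eta-\xi}{1+\omega\xi}.
\]
Call $p$ \emph{regular} if $p\in[0.99,1.01]^3$, $|\xi|\le3An$ and $0\le\eta\le R$. For regular $p$ we have $|\zeta-(\eta-\xi)|\le1$.

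In the $(\xi,\eta)$-plane, give the line $\xi=Ai$ the sign $(-1)^i$ and the line $\eta=Bj$ the sign $(-1)^j$, for $i,j\in\mathbb Z$. The point $(Ai,Bj)$ is the \emph{crossing} $(i,j)$. For integers $m$ define
\begin{align*}
\alpha(m)&\equiv(-1)^i&&\text{if }|m-Ai|\le5,\\
\beta(m)&\equiv(-1)^j&&\text{if }|m-Bj|\le5,\\
\gamma(m)&\equiv\varphi(i,j)&&\text{if }|m-(Bj-Ai)|\le17\text{ and }|i|\le4n,
\end{align*}
and let each function vanish elsewhere. The numbers $Bj-Ai$ with $|i|\le4n$ are distinct multiples of $40$, so $\gamma$ is well defined. All three functions are computable in polynomial time.

Let $N$ be the sum of the following trees, with types renamed as needed:
\begin{itemize}
\item The trees of Lemma \ref{lem:ridge} for $\alpha$ at the ratio $p_1/p_2$, for $\beta$ at $p_3/p_2$, and for $\gamma$ at $p_3/p_1$. In the last one we halve the payoffs of Player 2, which does not change its equilibria.
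\item The tree of Lemma \ref{lem:read} for $p_1/p_2$, with accuracy $\omega$, which gives $2(v-1)/\omega$ to type 1 and $0$ to the other types.
\item The tree of Lemma \ref{lem:read} for $p_3/p_2$, with accuracy $\omega$, which gives $2(v-1)/\omega$ to type 2 and $0$ to the other types.
\item The leaf $\tL((0,0,2),0)$.
\end{itemize}
Let $p$ be regular, and let $(u_N,w_N)$ be the value of a $p$-equilibrium of $N$. Then
\begin{equation}\label{eq:uN}
u_N=(2a,2b,2),\qquad|a-\xi|\le1,\qquad|b-\eta|\le1 .
\end{equation}
We claim that $w_N$ has the following property.
\begin{quote}
$(\ast)$ Suppose that $(\xi,\eta)$ is within distance $3$ of a line of sign $s$. Suppose also that $\varphi(i,j)=s$ for the crossing $(i,j)$ within distance $7$ of $(\xi,\eta)$, if there is one. Then $sw_N>0$.
\end{quote}
Assume that the line is $\xi=Ai$. For a line $\eta=Bj$, exchange $\alpha$ and $\beta$ in what follows. The $\alpha$-tree contributes at least $0.95$ to $sw_N$, and the two trees from Lemma \ref{lem:read} together contribute at least $-0.02$.

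If there is a crossing $(i,j)$ within distance $7$, then $|i|\le4n$ and $|\zeta-(Bj-Ai)|\le15$. Hence the $\gamma$-tree contributes at least $0.475$, while the $\beta$-tree contributes at least $-1.05$. If there is no such crossing, then $\beta$ vanishes within distance $2$ of $\eta$. Hence the $\beta$-tree contributes at least $-0.05$, while the $\gamma$-tree contributes at least $-0.525$. In both cases $sw_N\ge0.355$, which proves $(\ast)$.

\medskip\noindent\textbf{Step 3: Forcing the indifference of Player 2.}
Put
\[
N'\equiv N+\tB\Big(0,\ \frac{5\|N\|}\omega\big((1+\omega)p_2-p_3\big)\Big).
\]
For any pair of strategies, in equilibrium or not, the value of Player 2 in $N'$ is
\begin{equation}\label{eq:wN}
w_{N'}=w_N+5\|N\|\,p_2(1-\eta)^+ .
\end{equation}
For regular $p$ we have $|w_N|\le4\|N\|$. Thus $w_{N'}>0$ when $\eta=0$, whatever Player 1 threatens to do in $N$.

Let $W\equiv\|N'\|+2$ and $d\equiv(0,0,-W)$, and define
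\[
M\equiv\tE_3\Big(\tS(N')+\tL\big((0,0,W-1),0\big)+\tB\big(d,\,p_3-p_2\big)+\tB\big(d,\,p_3-(1+\omega R)p_2\big)\Big).
\]
Consider an equilibrium of $M$ at masses in $D$ whose first two coordinates lie in $[0.999,1.001]$ and satisfy $|\xi|\le3An$. Let $p$ denote the masses after the initial move. We claim that $p$ is regular, that the induced pair in $N$ is a $p$-equilibrium, and that
\begin{equation}\label{eq:core}
w_N=0,\qquad u_M=(a,b,0),
\end{equation}
where $a,b$ are as in \eqref{eq:uN}.

Let $\lambda$ be the probability that Player 2 enters $N'$. The value of continuing for type 3 is
\[
z=\lambda\,(u_{N'})_3-1+W(1-\sigma_0-\sigma_1),\qquad\sigma_0\in H(\eta),\quad\sigma_1\in H(\eta-R).
\]
If $\eta<0$, then $z>0$ and Lemma \ref{lem:rules} gives $p_3\ge\frac83$, a contradiction. If $\eta>R$, then $z<0$ and $p_3=0$, again a contradiction. Hence $p$ is regular and $z=0$.

If $\lambda=0$, then $z=0$ forces $\sigma_0<1$, so $\eta=0$. But then $w_{N'}>0$ and $\lambda=1$. Therefore $\lambda>0$. It follows that the induced pair in $N$ is a $p$-equilibrium and that $(u_{N'})_3=2$.

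Now $\eta=0$ would give $\lambda=1$ and $z\ge1$. The line $\eta=R$ has sign $-1$. So by \eqref{eq:bdry}, $(\ast)$ and \eqref{eq:wN}, $\eta=R$ would give $w_{N'}<0$ and $\lambda=0$. Thus $0<\eta<R$, and $0=z=2\lambda-1$. Consequently $\lambda=\frac12$, $u_M=(a,b,0)$ and $w_{N'}=0$. Finally, $\eta\le3$ would give $w_{N'}\ge w_N>0$, by \eqref{eq:bdry} and $(\ast)$. Hence the last term of \eqref{eq:wN} vanishes, and \eqref{eq:core} follows.

\medskip\noindent\textbf{Step 4: The second equation.}
For an integer point $(x,y)$, put $s\equiv\varphi(\lfloor x/A\rfloor,\lfloor y/B\rfloor)$. The lines of sign $s$ cut the plane into half-open rectangles, and the centre of each rectangle is a crossing. Define $\chi(x,y)\equiv\psi(i,j)$, where $(i,j)$ is the crossing at the centre of the rectangle containing $(x,y)$. This function is computable in polynomial time.

Our game is obtained by applying Lemma \ref{lem:game} to $\tC(M,\chi,\kappa)$, with $\kappa\equiv2An\omega$ and $R_0\equiv1/\omega$. Take any Nash equilibrium. By Lemmata \ref{lem:game} and \ref{lem:feed}, it induces an equilibrium of $M$ at masses in $D$ with $p_1=1+\kappa g$ and $p_2=1+\kappa g'$. Hence
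\begin{equation}\label{eq:xi}
\xi=2An\,\frac{g-g'}{1+\kappa g'},\qquad\Big|\frac\xi{2An}-g\Big|\le2\delta .
\end{equation}
In particular, Step 3 applies. Put $Z\equiv(\xi/A,\eta/B)$. The masses are products of continuation probabilities and powers of $8$, so $Z$ can be computed from the equilibrium in polynomial time.

Every point of $U_1(a,b)$ is within distance $2$ of $(\xi,\eta)$. Therefore all the values of $\varphi$ and $\psi$ which are used to define $\chi$ on $U_1(a,b)$ are taken at points of $U_2(Z)$.

Suppose that $\chi$ has a constant value $s\in\{-1,1\}$ on $U_1(a,b)$. Then $|g-s|\le\delta$, and \eqref{eq:xi} gives $sZ_1\ge1.94n>n+2$. By \eqref{eq:bdry}, $\psi=-s$ on $U_2(Z)$, a contradiction. So $\chi$ is not constant on $U_1(a,b)$, and hence $\psi$ is not constant on $U_2(Z)$.

Suppose that $\varphi$ has a constant value $s$ on $U_2(Z)$. Since $w_N=0$, property $(\ast)$ shows that $(\xi,\eta)$ is at distance greater than $3$ from every line of sign $s$. Then $U_1(a,b)$ lies in one of the rectangles cut out by these lines. Thus $\chi$ is constant on $U_1(a,b)$, a contradiction. So $\varphi$ is not constant on $U_2(Z)$ either, and Step 1 completes the proof. \hfill$\blacksquare$

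\section{Proofs of the auxiliary results and Proposition \ref{prop:two}}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:game}}
Let $\Omega$ consist of the pairs (type, leaf). The type is uniform, and the leaf is drawn independently by the coins of $M$. Let $T$ be the depth of $M$. The \emph{position} at time $t$ is the node of depth $t$ on the path to the drawn leaf, or the leaf itself once it is reached. Let $\mathcal G_t$ reveal the position and, if the position is a leaf, also the type.

Fix $C\equiv\|M\|+1$. Payoffs taken from $M$ include all accumulated factors $2$ and $8$.
\begin{itemize}
\item At a leaf, $X^i=Y^i$ is the payoff of Player $i$ there.
\item At an $\tE_k$-node, $(X^1,Y^2)$ are the stopping payoffs of that node. At all other internal nodes, $(X^1,Y^2)\equiv(-C,C)$.
\item At an $\tS$-node, $(X^2,Y^1)\equiv(0,0)$. At all other internal nodes, $(X^2,Y^1)\equiv(-C,C)$.
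\end{itemize}
The processes $X^2,Y^2$ depend on the type only at leaves, so they are $\mathbb G$-adapted.

Call a stop \emph{forbidden} if it pays $-C$ to the stopping player. Without forbidden stops, $\Gamma$ is the game $M$. In an equilibrium of $\Gamma$, a forbidden stop ends the game with probability zero. Otherwise the player concerned would gain by deleting all such stops from his or her strategy.

Now delete the forbidden stops from both strategies. The expected payoffs do not change. A deviation which uses no forbidden stops earns no more than before, since on some event the payoff $C$ is replaced by a smaller one. Hence the new pair is a $(1,1,1)$-equilibrium of $M$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:rules}}
The value of a leaf is immediate. In $M+N$, each player optimizes separately in the two summands. This gives additivity and part 1.

In $\tE_k(M)$, a type $j\ne k$ with $p_j>0$ continues, because stopping is worse than every payoff in $M$. Thus Player 2 faces exactly her problem in $M$ at the masses $p'$. Type $k$ compares $0$ with $u_k$, and he must play optimally in $M$ if $\lambda>0$. This proves part 2.

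In $\tS(M)$, Player 2 compares $0$ with $w$, and every expected payoff is $\lambda$ times the corresponding one in $M$. If $\lambda>0$, a profitable deviation in $M$ is therefore profitable in $\tS(M)$. This proves part 3. \hfill$\blacksquare$

\subsection{Gates and the proof of Lemma \ref{lem:read}}
Let $M$ be a tree, and let $M^{13}$ be $M$ with types 1 and 3 interchanged. Take finitely many linear forms $\ell_j$ in $(p_1,p_2)$, an affine map $\Lambda(\sigma)=\bar d+\sum_j\sigma_jd_j$ with values in $\mathbb R^3$, and a stake $\varepsilon>0$. The corresponding \emph{gate around $M$} is
\[
\tE_3\Big(M^{13}+\tL(\bar d,0)+\sum_j\tB\big(d_j,\ \varepsilon(p_3-\ell_j)\big)\Big).
\]
Let $p\in D$. By Lemma \ref{lem:rules}, a $p$-equilibrium of the gate induces an $(r,p_2,p_1)$-equilibrium of $M$ for some $r\in[0,16]$. Write its value as $((a,b,c),w')$. The bets give numbers $\sigma_j\in H(r-\ell_j(p))$. With $z\equiv(c,b,a)+\Lambda(\sigma)$, the value $(u,w)$ in the gate satisfies
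\begin{equation}\label{eq:gate}
u=(z_1,z_2,z_3^+),\qquad z_3>0\Rightarrow r>2,\qquad z_3<0\Rightarrow r=0,
\end{equation}
and $w-w'=\varepsilon\sum_j(r-\ell_j(p))^+$. In each chain of gates below, we choose the stakes so that these differences sum to at most $\delta$.

Each of our gates has a bounded number of bets. Its parameters depend on $M$ only through an integer $W>\|M\|$, and they are affine in $W$. We take $W$ as small as permitted. Then each gate adds only polynomially many digits to $\|M\|$, so a chain of polynomially many gates can be written down in polynomial time.

\subsubsection*{Proof of Lemma \ref{lem:read}}
We construct trees $M_m(d,d')$ with accuracy $\epsilon_m\equiv\frac12(\frac23)^m$, by induction on $m$. The leaf $M_0(d,d')\equiv\tL((d+d',0),0)$ works with $v=1$.

For $m\ge1$, let $M\equiv M_{m-1}((1,0),(-\frac23,0))$ and $W\equiv\|M\|+1$. Let $M_m(d,d')$ be the gate around $M$ with
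\[
\ell_0\equiv\tfrac12p_2,\qquad\ell_1\equiv\tfrac32p_1,\qquad\ell_2\equiv3p_2-\tfrac32p_1,
\]
\[
\Lambda(\sigma)\equiv\big(d+vd',\ W(1-\sigma_0-\sigma_1-\sigma_2)\big),\qquad v\equiv1+W(\sigma_2-\sigma_1).
\]
Put $x\equiv p_1/p_2$, $x'\equiv r/p_2$ and
\[
f(x)\equiv\min(\ell_1,\ell_2)/p_2=\tfrac32(1-|x-1|)\in[\tfrac34,\tfrac32].
\]
If $x'<\frac12$, then $z_3=a+W>0$. If $x'>f(x)$, then $z_3\le a-W<0$. Both cases contradict \eqref{eq:gate}. Hence $\frac12\le x'\le f(x)$ and $z_3=0$, and the induction hypothesis applies to $(r,p_2,p_1)$. It gives
\[
b=c=0,\qquad a=1-\tfrac23v',\qquad|v'-x'|\le\epsilon_{m-1}\le\tfrac12 .
\]
In particular, $u=(d+vd',0)$.

If $x'=\frac12$, then $a>0$ and $\sigma_1=\sigma_2=0$, so $z_3>0$, which is impossible. Therefore $\sigma_0=1$ and $a=W(\sigma_1+\sigma_2)$. Two cases remain.
\begin{enumerate}
\item If $x'<f(x)$, then $\sigma_1=\sigma_2=0$. Thus $v=1$ and $v'=\frac32$, and
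\[
|x-v|=1-\tfrac23f(x)<\tfrac23(v'-x')\le\epsilon_m .
\]
\item If $x'=f(x)$, then $\big|a-|x-1|\big|\le\epsilon_m$. For $x<1$ we have $\sigma_2=0$ and $v=1-a$. For $x>1$ we have $\sigma_1=0$ and $v=1+a$. For $x=1$ we have $|v-1|\le a\le\epsilon_m$.
\end{enumerate}
In every case $|v-x|\le\epsilon_m$. Take the least $m$ with $\epsilon_m\le\epsilon$. The choice of stakes gives $|w|\le\delta$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:feed}}
We first show that a gate can apply a piecewise linear map to the payoffs and record the active piece in a mass.

\begin{lemma}\label{lem:pl}
Let $h_1,h_2:\mathbb R\to\mathbb R$ be continuous and piecewise linear, with rational data and with breakpoints among $t_1<\dots<t_{m-1}$. Let $0<q_1<\dots<q_m$ be rational. For every tree $M$ there is a gate around $M$ such that, whenever $p\in D$ and $q_mp_1\le2$, every $p$-equilibrium satisfies
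\[
q_1p_1\le r\le q_mp_1,\qquad u=\big(c+h_1(a),\ b+h_2(a),\ 0\big).
\]
If $a$ lies in the $j$-th open interval determined by the breakpoints, then $r=q_jp_1$.
\end{lemma}

\begin{proof}
Take an integer $W$ larger than $\|M\|$ and all $|t_j|$, and put $t_0\equiv-W$, $t_m\equiv W$. With $h(t)\equiv(h_1(t),h_2(t),-t)$, use
\[
\ell_j\equiv q_jp_1,\qquad\Lambda(\sigma)\equiv h(t_0)+\sum_{j=1}^m\sigma_j\big(h(t_j)-h(t_{j-1})\big).
\]
The thresholds $\ell_j$ increase strictly. Hence $\sigma$ consists of ones, then at most one fractional entry, then zeros. It follows that $\Lambda(\sigma)=h(t)$ with $t\equiv t_0+\sum_j\sigma_j(t_j-t_{j-1})$, and so $z_3=a-t$.

If $r<q_1p_1$, then $z_3=a+W>0$. If $r>q_mp_1$, then $z_3=a-W<0$. Both cases contradict \eqref{eq:gate}. So $r$ lies in the stated range, $z_3=0$ and $t=a$. If $t_{j-1}<a<t_j$, then $0<\sigma_j<1$, which forces $r=q_jp_1$.
\end{proof}

Interchanging types 1 and 2 gives the mirror image of this gate. A \emph{shear} is a map of the form $(a,b)\mapsto(a,b+h(a))$ or $(a,b)\mapsto(a+h(b),b)$, where $h$ is continuous and piecewise linear with at most $14$ breakpoints. The inverse of a shear is a shear, and a translation is a composition of two shears. When $c=0$, Lemma \ref{lem:pl} or its mirror image applies any shear to $(a,b)$, and the third coordinate is again $0$.

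Put $Q\equiv16/\delta$. Call a point \emph{good} if both its coordinates have fractional part at most $1-1/Q$.

\begin{lemma}\label{lem:circuit}
Given $\chi$ as in Lemma \ref{lem:feed}, one can construct in polynomial time a composition $\Phi$ of shears and an integer $e\ge0$ with the following property. Let $(a,b)$ be good, with $(\lfloor a\rfloor,\lfloor b\rfloor)$ in the domain of $\chi$, and put $s\equiv\chi(\lfloor a\rfloor,\lfloor b\rfloor)$. Then the first coordinate of $\Phi(a,b)$ lies in $[(s+1)2^e,\ (s+2)2^e-1/Q]$.
\end{lemma}

\begin{proof}
Translate by $(R_0,R_0)$. Regard the two integer parts as stacks of binary digits, with the most significant digit on top. We pad with zeros, so that the heights of the stacks never depend on the input.

Let $\iota$ be an injection from words of length $k\le2$ to words of a fixed length at most $3$, and identify words with integers. Suppose that the heights are $m+k$ and $m'$. The assignments
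\[
b\leftarrow b+2^{m'}\iota\big(\lfloor a/2^m\rfloor\big),\qquad\text{and then}\qquad a\leftarrow a-2^m\iota^{-1}\big(\lfloor b/2^{m'}\rfloor\big),
\]
remove $k$ digits from the first stack and put their image on the second. Here $\iota^{-1}$ is extended by $0$. On the relevant range, each assignment adds an integer-valued step function with at most seven jumps, all at integers. Extend this function by constants outside that range, and replace a jump at $i$ by linear interpolation on $[i-1/Q,i]$. The resulting shears act on good points exactly as the assignments do, and they preserve the fractional parts of these points. The same holds with the stacks exchanged.

Place the two stacks top to top and view them as one word with a marked position. The moves above can shift the mark, transpose two adjacent digits, duplicate a digit, and insert the NAND of two adjacent digits. Hence polynomially many moves evaluate a NAND circuit for $\chi$. Further moves put the two binary digits of $s+1$ on top of the first stack. Let $e$ be the number of digits below them.
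\end{proof}

\subsubsection*{Proof of Lemma \ref{lem:feed}}
Starting from $M$, wrap gates around the current tree in the following order. For $k=0,\dots,Q-1$:
\begin{enumerate}
\item Translate by $(k/Q,k/Q)$ and apply $\Phi$.
\item Insert a \emph{test}. This is the gate of Lemma \ref{lem:pl} with $h_1(a)=a$ and $h_2=0$, with breakpoints $2^e-\frac1{2Q}$ and $2^{e+1}-\frac1{2Q}$, and with multipliers $1-\kappa/Q$, $1$, $1+\kappa/Q$.
\item Apply $\Phi^{-1}$ and undo the translation.
\end{enumerate}
Finally, add the gate with $h_1=h_2=0$ and its mirror image. Let $m_0$ be the total number of gates. In all gates other than the tests, choose the multipliers in $[1,1+\kappa\delta/(8m_0)]$. The resulting tree is $\tC(M,\chi,\kappa)$.

First follow the masses from the outermost gate inwards. The $k$-th test multiplies the first mass by $1+\kappa g_k/Q$ for some $g_k\in[-1,1]$. The other gates together multiply each of the first two masses by a factor in $[1,1+\kappa\delta/4]$. After each gate, the third mass is a previous value of one of the first two. So from the first gate on, all masses lie in $[0.9,1.1]$, and Lemma \ref{lem:pl} applies at every gate.

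Let $\bar g$ be the average of the $g_k$. The product of the factors of the tests is at most $2$, and it differs from $1+\kappa\bar g$ by at most $\exp(\kappa)-1-\kappa\le\kappa^2\le\kappa\delta/4$. Therefore
\[
|g-\bar g|\le\tfrac34\delta,\qquad|g'|\le\delta .
\]
Together with the choice of stakes, this proves the first assertion.

Now assume that $u'=(a,b,0)$ with $|a|,|b|\le R_0-1$, and follow the values outwards. Each of the $Q$ rounds returns exactly $(a,b,0)$, whether or not the translated point is good. The last two gates then give $u=0$.

In each coordinate, at most one $k$ gives a fractional part greater than $1-1/Q$. Thus at least $Q-2$ of the translated points are good. Their integer parts belong to $U_1(a,b)$. If $\chi=s$ on this set, Lemmata \ref{lem:pl} and \ref{lem:circuit} give $g_k=s$ for all these $k$. Hence $|\bar g-s|\le4/Q=\delta/4$, and $|g-s|\le\delta$. \hfill$\blacksquare$

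\subsection{Proof of Lemma \ref{lem:ridge}}
Let $M$ be the tree of Lemma \ref{lem:read} with accuracy $\omega/2$ and with $u=((v-1)/\omega,0,0)$. Put $\kappa\equiv\omega/4$, $R_0\equiv1/\omega$ and $\chi(i,j)\equiv f(i)$. The required tree is
\[
\tL(0,-p_1/\kappa)+\tC\big(M+\tL(0,p_1/\kappa),\ \chi,\ \kappa\big).
\]
In the notation of Lemma \ref{lem:feed},
\[
\Big|\frac{p'_1}{p'_2}-\frac{p_1}{p_2}\Big|=\frac{p_1}{p_2}\cdot\frac{\kappa|g-g'|}{1+\kappa g'}\le2\kappa=\frac\omega2 .
\]
Lemma \ref{lem:read} applies at $p'$. It gives $u'=(a,0,0)$, with $a$ within distance $1$ of $(p_1/p_2-1)/\omega$. In particular $|a|\le R_0-1$, and so $u=0$.

The two displayed leaves contribute $(p'_1-p_1)/\kappa=p_1g$ to $w$. All other contributions total at most $2\delta$ in absolute value. Hence $|w-g|\le0.04$. We always have $|g|\le1.01$. Under the assumption on $f$, $\chi=s$ on $U_1(a,0)$, and so $|g-s|\le0.01$. \hfill$\blacksquare$

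\subsection{Proof of Proposition \ref{prop:two}}\label{sub:two}
Replace each atom of $\mathcal G_t$, $t<T$, by four consecutive nodes: type 1 may stop, type 2 may stop, Player 2 may stop, and play branches into atoms of $\mathcal G_{t+1}$. The atoms of $\mathcal G_T$ are leaves, and a root branches into the atoms of $\mathcal G_0$. When the type is $k$, multiply the payoffs of both players in an atom $G$ by $P(G\cap\{\theta=k\})$. Then a branching node simply adds payoffs. We study each subtree at the masses $(1-\pi,\pi)$, $0\le\pi\le1$. An equilibrium at the root with $\pi=\frac12$ is a Nash equilibrium of $\Gamma$.

We use the sequence form \cite{vS}. Let $y$ be a realization plan of Player 2. Let $x$ consist of the realization plans of the two types, each multiplied by its mass. Then $\pi$ is a linear function of $x$, and the payoffs are bilinear in $(x,y)$. For fixed $y$, the set of $x$ such that $(x,y)$ is an equilibrium is convex. The same holds with $x$ and $y$ exchanged.

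A \emph{staircase} of length $m$ is a sequence $x^0,y^1,x^1,\dots,y^m,x^m$ such that all pairs $(x^{i-1},y^i)$ and $(x^i,y^i)$ are equilibria and
\[
0=\pi(x^0)\le\pi(x^1)\le\dots\le\pi(x^m)=1 .
\]
By convexity, changing one plan at a time linearly turns a staircase into a path of equilibria. We construct a staircase for every subtree, working from the leaves to the root. A leaf has a staircase of length one.

\medskip\noindent\textit{Branching node.}
Follow the staircases of the children with a common $\pi$. At each step, advance to the nearest next endpoint in one child and interpolate $x$ in the others. The new length is at most the sum of the old lengths.

\medskip\noindent\textit{Node of type 2.}
His best gain from continuing rather than stopping is a continuous convex function of $y$. If it is positive along the whole path, let him continue throughout. Otherwise, let $(x,y)$ be the first point of the path at which it is nonpositive. At this point either the gain is zero or $\pi(x)=0$. So the path up to $(x,y)$, with type 2 continuing, consists of equilibria.

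Let $x^*$ be the plan with $\pi=1$ in which type 2 stops at once. Then $(x^*,y)$ is an equilibrium, since stopping is optimal and Player 2 is indifferent. End the staircase with $x,y,x^*$. The length grows by at most one. A node of type 1 is treated symmetrically, starting from $\pi=1$.

\medskip\noindent\textit{Node of Player 2.}
Her best gain from continuing is a continuous convex function of $x$. If it is positive along the whole path, let her continue throughout. Otherwise, let $x'$ and $x''$ be the plans at the first and last points where it is nonpositive. Let $y^*$ be the plan which stops at once. Both $(x',y^*)$ and $(x'',y^*)$ are equilibria, and $\pi(x')\le\pi(x'')$.

Replace the part of the path between these points by $x',y^*,x''$. Any remaining initial or final part has nonnegative gain, including at its endpoints, and there Player 2 continues. The length grows by at most two.

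\medskip
Thus the lengths are linear in the number of nodes. The first and last points above are found by linear programming on each segment.

It remains to control the number of digits. Attach to each $x^i$ and each $y^i$ the backward-induction values of the opponent's best-response problem. These are optimal dual variables in the sequence form, and those attached to $y^i$ are optimal for every $\pi$. By linear programming duality, being a staircase amounts to linear equations, linear inequalities and complementary slackness. The coefficients come from the original game only.

After processing a node, record which of these inequalities are tight and impose them as equations. Every solution of the resulting linear system satisfies complementary slackness, so it is again a staircase. The system has polynomial size. Hence linear programming finds a solution whose number of digits is polynomial in the original input, independently of the earlier steps. We continue with this solution.

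Finally, interpolate the staircase of the root at $\pi=\frac12$ and convert the two plans into stopping probabilities. \hfill$\blacksquare$

\begin{thebibliography}{99}\small
\bibitem{Bennett} C. H. Bennett (1973). Logical reversibility of computation. \textit{IBM J. Res. Develop.} 17.
\bibitem{CP} Y. Cao and J. Palczewski (2026). Nonzero-sum stochastic exit games with singular belief dynamics. arXiv:2611.13841.
\bibitem{CD} X. Chen and X. Deng (2009). On the complexity of 2D discrete fixed point problem. \textit{Theoret. Comput. Sci.} 410.
\bibitem{CDT} X. Chen, X. Deng and S.-H. Teng (2009). Settling the complexity of computing two-player Nash equilibria. \textit{J. ACM} 56.
\bibitem{DGP} C. Daskalakis, P. W. Goldberg and C. H. Papadimitriou (2009). The complexity of computing a Nash equilibrium. \textit{SIAM J. Comput.} 39.
\bibitem{DMP} T. De Angelis, N. Merkulov and J. Palczewski (2022). On the value of non-Markovian Dynkin games with partial and asymmetric information. \textit{Ann. Appl. Probab.} 32.
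\bibitem{DFS} A. Deligkas, J. Fearnley and R. Savani (2020). Tree polymatrix games are PPAD-hard. \textit{Proc. ICALP}. Full version: Path polymatrix games are PPAD-hard, arXiv:2002.12119.
\bibitem{Dynkin} E. B. Dynkin (1969). Game variant of a problem on optimal stopping. \textit{Soviet Math. Dokl.} 10.
\bibitem{EGG} E. Elkind, L. A. Goldberg and P. W. Goldberg (2006). Nash equilibria in graphical games on trees revisited. \textit{Proc. ACM EC}.
\bibitem{GG} F. Gensbittel and C. Gr\"un (2019). Zero-sum stopping games with asymmetric information. \textit{Math. Oper. Res.} 44.
\bibitem{HZ} S. Hamad\`ene and J. Zhang (2010). The continuous time nonzero-sum Dynkin game problem and application in game options. \textit{SIAM J. Control Optim.} 48.
\bibitem{HL} K. A. Hansen and T. B. Lund (2021). Computational complexity of computing a quasi-proper equilibrium. \textit{Proc. FCT}. arXiv:2107.04300.
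\bibitem{J} R. Jacobovic (2021). Recursive construction of a Nash equilibrium in a two-player nonzero-sum stopping game with asymmetric information. arXiv:2112.06527.
\bibitem{Kol} A. N. Kolmogorov (1957). On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \textit{Dokl. Akad. Nauk SSSR} 114.
\bibitem{KW} D. M. Kreps and R. Wilson (1982). Reputation and imperfect information. \textit{J. Econom. Theory} 27.
\bibitem{KP} H. D. Kwon and J. Palczewski (2022). Exit game with private information. arXiv:2210.01610.
\bibitem{Mehta} R. Mehta (2018). Constant rank two-player games are PPAD-hard. \textit{SIAM J. Comput.} 47.
\bibitem{Moore} C. Moore (1990). Unpredictability and undecidability in dynamical systems. \textit{Phys. Rev. Lett.} 64.
\bibitem{Pap} C. H. Papadimitriou (1994). On the complexity of the parity argument and other inefficient proofs of existence. \textit{J. Comput. System Sci.} 48.
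\bibitem{SS} E. Shmaya and E. Solan (2004). Two-player nonzero-sum stopping games in discrete time. \textit{Ann. Probab.} 32.
\bibitem{vS} B. von Stengel (1996). Efficient computation of behavior strategies. \textit{Games Econom. Behav.} 14.
\bibitem{Yar} D. Yarotsky (2017). Error bounds for approximations with deep ReLU networks. \textit{Neural Networks} 94.
\end{thebibliography}
\end{document}
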